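# Hierarchical Min-Sum Clustering in Metric Spaces: An Approximation Scheme in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

*A binary hierarchy on an $n$-point metric space $(X,d)$ joins two points of every triple before the third. Its* loss *is the sum, over all triples, of the distance between these two points. The loss is complementary to the standard dissimilarity objective for hierarchical clustering, just as 2-clustering is complementary to max cut.*

*We give a randomized algorithm whose expected loss is within a factor $1+\epsilon$ of the minimum. For fixed $\epsilon$ it reads $O(n)$ distances, which is optimal, and takes $O(n\log n)$ time. In $O(n\log^5 n)$ time we also find, with probability $0.9$, a hierarchy in which* every *subtree is within $1+\epsilon$ of the optimum for its own leaves. Both results hold for any fixed power $d^p$ with $p\ge1$. The running times are doubly exponential in $1/\epsilon$.*

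## 1 Introduction

Let $(X,d)$ be a metric space with $n$ points, and let $c(A)$ be the sum of the pairwise distances in a set $A$. A *hierarchy* $T$ is a rooted binary tree whose leaves are the points of $X$. Each internal node splits a cluster into two parts $A,B$. We want to minimize the *loss*

$$\ell(T)=\sum_{\text{splits }(A,B)}\big(|B|\,c(A)+|A|\,c(B)\big)=\sum_{\{u,v\}}d(u,v)\,\big(n-|T_{uv}|\big),$$

where $T_{uv}$ is the smallest cluster containing $u$ and $v$. Equivalently, for each $s<n$ cut $T$ into its maximal clusters of size at most $s$, and add up the min-sum costs of these flat clusterings.

The optimal trees are exactly those maximizing $\sum d(u,v)|T_{uv}|=n\,c(X)-\ell(T)$. This is the dissimilarity form of Dasgupta's objective [5], studied by Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu [4]. For arbitrary dissimilarities, the maximum can be approximated within constants above $2/3$ [3, 14]. Vainstein et al. [15] gave an approximation scheme for dense instances, and Azar and Vainstein [2] gave one for all metrics.

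In a metric, however, *every* tree attains half of the maximum [13]. On well-clustered data the optimal loss is a vanishing fraction of $n\,c(X)$, so being within $1-\epsilon$ of the maximum gives no bounded ratio for the loss.

Flat clustering had the same difficulty. The scheme of de la Vega and Kenyon [7] for metric max cut does not approximate the complementary 2-clustering cost. Indyk [10] found a scheme for that cost, and made it run in time sublinear in the $\Theta(n^2)$ input size. Schemes for any fixed number of clusters followed [6], most recently in fixed-parameter sublinear time [12]. We know of no earlier polynomial time approximation scheme for the hierarchical loss.

We prove two results, for every metric and every fixed $\epsilon>0$.

* **A scheme with linearly many queries (Theorem 1).** A hierarchy of expected loss at most $(1+\epsilon)\mathrm{OPT}$ can be found with $O(n)$ distance queries in $O(n\log n)$ time.
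* **Near-optimality of all subtrees (Theorem 2).** In $O(n\log^5n)$ time one can find, with probability $0.9$, a hierarchy in which the subtree below every cluster is a $(1+\epsilon)$-approximation for that cluster.

The second guarantee matters because small clusters have little influence on the total, under either form of the objective. A global approximation may therefore subdivide them badly.

Both theorems allow $d$ to be replaced by $d^p$ for fixed $p\ge1$. The case $p=2$ includes squared Euclidean distance and the Gaussian dissimilarity $1-e^{-\|x-y\|^2}$. Both also give sublinear time schemes for the maximization problem. Indeed, randomly permuting the leaves of any tree shows that $\mathrm{OPT}\le n\,c(X)/3$, so the maximum is at least $2\,\mathrm{OPT}$.

The argument of [10] has two cases: either an additive approximation suffices, or the two optimal clusters are well separated. A hierarchy can have unboundedly many relevant scales. For example, place $2^i$ scattered points at distance $4^{-i}$ from a large tight core, for each $i\le\frac12\log_2 n$. Every group then contributes about equally to the loss.

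We handle all scales together. A patching lemma bounds the price of forcing prescribed sets to be clusters. We apply it to two levels of concentric balls around random centers. The remaining choices form independent subproblems, and the randomness of the centers guarantees that *additive* errors in these subproblems sum to a *multiplicative* error overall.

The sparse random choice of radii adapts the shifting method of Hochbaum and Maass [9], and patching an optimum to fit a random decomposition follows the plan of Arora [1]. Our additive routine combines constant-size tree sketches, as in [15], with the batch sampling argument of Goldreich, Goldwasser and Ron [8].

## 2 Preliminaries

Fix $p\ge1$, and let $n\ge3$ and $0<\epsilon\le1$. Constants in $O(\cdot)$ may depend on $p$, and those in $O_\epsilon(\cdot)$ also on $\epsilon$. A distance query, an arithmetic operation (including logarithms, powers and rounding) and a uniform random draw each take unit time. *With high probability* means with failure probability at most $n^{-b}$, for a constant $b$ of our choice.

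Until Section 6, the points may carry arbitrary positive weights $w_u$, with total $W=w(X)$. A *random point* of a set is drawn in proportion to weight. The weight of a triple is the product of its three weights. From now on,

$$c(A)=\sum_{\{u,v\}\subset A}w_uw_v\,d(u,v)^p .$$

We identify the nodes of a hierarchy $T$ with their clusters. We write $T_N$ for the subtree at $N$, and $\bar N$ for the sibling of $N$. The *cherry* of a triple is the unique pair in it that lies in some cluster missing the third point. Define

$$\ell(T)=\sum_{\{u,v,x\}\text{ with cherry }\{u,v\}}w_uw_vw_x\,d(u,v)^p=\sum_{N\ne X}w(\bar N)\,c(N).\tag{1}$$

For unit weights and $p=1$ this is the loss of Section 1. Let $\mathrm{OPT}(A)$ be the least loss of a hierarchy on $A$, and let $\mathrm{OPT}=\mathrm{OPT}(X)$.

Restricting a hierarchy to a subset of its leaves preserves cherries. Replacing $T_N$ by another hierarchy $T'$ on $N$ changes the loss by exactly $\ell(T')-\ell(T_N)$, since only triples inside $N$ are affected.

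Let $a(u,v,x)$ be the smallest of the three distances among $u,v,x$. Every hierarchy pays at least $w_uw_vw_x\,a(u,v,x)^p$ for this triple (compare the base cost of [16]). For $o\in X$, put

$$A_o=\sum_{\{u,v\}}w_uw_v\,a(u,v,o)^p .$$

Pairs containing $o$ contribute zero. Hence, for a random point $o$,

$$E[\,W A_o\,]=\sum_o w_oA_o\le3\,\mathrm{OPT}.\tag{2}$$

A *decomposition* is a laminar family $\mathcal F$ of nonempty sets that includes $X$ and all singletons. The *children* of $S\in\mathcal F$ are its maximal proper subsets in $\mathcal F$. A hierarchy *respects* $\mathcal F$ if every member of $\mathcal F$ is one of its clusters. Such a hierarchy is specified by an *arrangement* of each non-singleton $S\in\mathcal F$, that is, a hierarchy whose leaves are the children of $S$.

For children $C,C'$, let $f(C,C')$ be the mean of $d(x,x')^p$ over random points $x\in C$ and $x'\in C'$. For an arrangement of $S$, set

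$$\Phi_S=\sum_{\{C,C',C''\}\text{ with cherry }\{C,C'\}}w(C)w(C')w(C'')\,f(C,C').$$

Let $Z_S$ be the same sum without the factor $f$. It does not depend on the arrangement.

Consider a triple of points, and the smallest $S\in\mathcal F$ containing it. If two of the points share a child of $S$, they form the cherry in every hierarchy respecting $\mathcal F$. Otherwise the triple is counted in $\Phi_S$. Thus every $T$ respecting $\mathcal F$ satisfies

$$\ell(T)=\sum_S\Phi_S+(\text{a term depending only on }\mathcal F).\tag{3}$$

## 3 The algorithms

The scheme builds a decomposition with *RINGS*, then runs *ARRANGE* on each member having at least three children. It has two parameters, an integer $L\ge4$ and a number $\delta\in(0,1)$, which are fixed in Section 5. Put $\Gamma=2^{L+3}$.

**RADII$(z,Y)$.** This subroutine chooses radii for balls around a point $z$ of a set $Y$. For each integer $j$, define the *shell*

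$$Y_j=\{u\in Y:\ 2^{j-1}<d(u,z)\le2^{j+1}\}.$$

Draw $\theta$ uniformly from $\{0,\dots,L-1\}$. For each $j\equiv\theta\pmod L$, take the radius $2^j$ if $w(Y_j)\le w(Y_{j+3})$, and the radius $2^{j+3}$ otherwise. The ratio of consecutive radii lies between $2$ and $\Gamma$. Choosing the lighter shell keeps the boundary of the ball away from a dominant group of points.

**RINGS.**

1. Draw a random point $o\in X$ and run RADII$(o,X)$. For each radius $\rho$, put the ball $\{u:d(u,o)\le\rho\}$ in $\mathcal F$. These are the *first-level* sets.
2. A *ring* is a nonempty set $B=\{u:\rho<d(u,o)\le\rho'\}$, where $\rho<\rho'$ are consecutive radii. Write $\rho_B=\rho$. For each ring, draw a random point $o_B\in B$ and run RADII$(o_B,B)$ with fresh randomness. For each resulting radius $\sigma\le\rho_B$, put $\{u\in B:d(u,o_B)\le\sigma\}$ in $\mathcal F$. These are the *second-level* sets.
3. Add all singletons.

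The family $\mathcal F$ is a decomposition. Only nonempty shells and distinct sets need to be stored, so it can be built by sorting, with at most $2n$ queries in $O(n\log n)$ time.

**ARRANGE$(S)$.** Call the children of $S$ *items*, and number them $1,\dots,m$ with weights $w_1\ge w_2\ge\dots\ge w_m$. Let $M=w_3+\dots+w_m$. Define a probability distribution $q$ on the items by

$$q_1=q_2=1/3,\qquad q_i=w_i/(3M)\quad(i\ge3).$$

Let $\Delta=\operatorname{diam}(S)^p$. A triple of distinct items $i,j,l$ with cherry $\{i,j\}$ has *score*

$$g=\frac{w_iw_jw_l\,f(i,j)}{324\,\Delta\,Z_S\,q_iq_jq_l}.$$

A triple with a repeated item has score $0$. To *probe* a triple, draw a random point from each item and query the three distances. This gives an unbiased estimate of the score for each possible cherry. The factor $\Delta$ is common to all scores, so the algorithm does not need to know it.

Set $\beta=1/\lceil1080/\delta\rceil$, $K=3/\beta$ and $t=(K/\beta)^2$. A *template* is a hierarchy on the *labels* $1,\dots,K$. A template and a labelling of the items define an arrangement as follows. Replace each label by the tree on its items that repeatedly splits off the item of largest index, and prune the unused labels. For a fixed template, the cherry of three given items depends only on their three labels.

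Partition the items greedily into at most $1/\beta+1$ *batches*, each either a single item or of $q$-mass at most $2\beta$. Then proceed as follows.

1. For each batch $J$, draw $t$ pairs $(j,l)$ from $q\times q$. Probe $(i,j,l)$ for each $i\in J$ and each of these pairs.
2. Enumerate all templates, and all ways to guess a label for each entry of each sampled pair. Every such choice defines a *candidate* labelling. For $i\in J$ and a label $k$, let $\hat\mu_i(k)$ be $3/t$ times the sum of the estimated scores of $(i,j,l)$, over the pairs drawn for $J$ with $j,l\notin J$. Here $i$ has label $k$, and $j,l$ have their guessed labels. The candidate gives $i$ the first label minimizing $\hat\mu_i$.
3. Draw and probe $s=O(\beta^{-2}\log(\nu/\beta))$ fresh triples from $q\times q\times q$, where $\nu$ is the number of candidates. Return the candidate with the least average estimated score on these triples.

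All candidates share the same probes. A candidate's labels are computed only for the items drawn in step 3, except that the winner is computed in full.

## 4 The analysis of RINGS

We start with the patching lemma, which holds for any decomposition. A set *separates* two points if it contains exactly one of them. Let $\kappa(u,v)$ be the largest diameter of a member of $\mathcal F$ that separates $u$ and $v$.

**Lemma 1** *For every hierarchy $T$ and every decomposition $\mathcal F$, some hierarchy respecting $\mathcal F$ has loss at most*

$$\sum_{\{u,v,x\}\text{ with cherry }\{u,v\}\text{ in }T}w_uw_vw_x\,\big(d(u,v)+2\kappa(u,v)\big)^p .$$

**Proof:** For each $S\in\mathcal F$, draw an independent random representative from each child. Arrange the children in the way that $T$ arranges their representatives. We bound the expected loss of the resulting hierarchy by grouping the triples according to the smallest $S$ containing them.

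Suppose that two points of a triple lie in one child $C$ of $S$. They are its new cherry. If they were also its cherry in $T$, its cost is unchanged. Otherwise $C$ separates the old cherry $\{u,v\}$, and the new cherry has length at most $\operatorname{diam}(C)\le\kappa(u,v)$.

Now take three distinct children $C_1,C_2,C_3$, with representatives $x_1,x_2,x_3$. If the cherry of the representatives in $T$ is $\{x_i,x_j\}$, the triples in $C_1\times C_2\times C_3$ together cost $w(C_1)w(C_2)w(C_3)f(C_i,C_j)$. Both $C_i$ and $C_j$ separate $x_i$ from $x_j$, so the triangle inequality gives

$$f(C_i,C_j)\le\big(d(x_i,x_j)+2\kappa(x_i,x_j)\big)^p .$$

A given triple of representatives is drawn with probability equal to its weight divided by $w(C_1)w(C_2)w(C_3)$. Taking expectations gives exactly the terms of the stated sum that belong to $C_1\times C_2\times C_3$. □

Let $\mathrm{OPT}_{\mathcal F}$ be the least loss of a hierarchy respecting the output of RINGS.

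**Lemma 2** $E[\mathrm{OPT}_{\mathcal F}]\le(1+C_p/L)\,\mathrm{OPT}$, *where* $C_p=64p\,9^{p-1}+12\cdot80^p$.

**Proof:** If $u,v$ do not lie in a common ring, let $\lambda(u,v)$ be the largest first-level radius whose ball separates them. If they lie in a common ring $B$, let it be the largest radius $\sigma\le\rho_B$ chosen for $B$ whose ball separates them, or $0$ if there is none.

We claim that $\kappa(u,v)\le2\lambda(u,v)$. The only case to check is that of a second-level set of a ring $B$, with $u\in B$ and $v\notin B$. Its radius is at most $\rho_B$. One of the two balls bounding $B$ separates $u$ and $v$, so $\lambda(u,v)\ge\rho_B$, and the claim follows.

Apply Lemma 1 to an optimal hierarchy. For a cherry of length $d=d(u,v)$, with $\lambda=\lambda(u,v)$, the cost $d^p$ grows to at most $(d+4\lambda)^p$. There are two cases.

*Pairs with $\lambda\le2d$.* The increase is at most $4p(9d)^{p-1}\lambda$. A call of RADII selects any given power of two with probability at most $2/L$. Thus the expected sum of its radii not exceeding $2d$ is at most $8d/L$. At most two calls involve both $u$ and $v$, so

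$$E\big[\lambda\cdot\mathbf 1_{\lambda\le2d}\big]\le16d/L .$$

Summed over all triples, the expected increase is at most $64p\,9^{p-1}\mathrm{OPT}/L$.

*Pairs with $\lambda>2d$.* Write $\lambda=2^i$, and consider the call of RADII that produced it. The ball of radius $2^i$ separates two points at distance less than $2^{i-1}$, so both lie in the shell $Y_i$. The new cost is at most $(5\lambda)^p$, and the triples containing $u,v$ have total weight at most $w_uw_vW$. The total increase due to this radius is therefore at most

$$5^p\,W\,2^{ip}\,w(Y_i)^2 .$$

Suppose the radius was chosen for the index $j$, so that $i\in\{j,j+3\}$. Since the lighter shell was taken,

$$2^{ip}\,w(Y_i)^2\le8^p\,2^{jp}\,w(Y_j)\,w(Y_{j+3}).$$

Let $x\in Y_j$ and $y\in Y_{j+3}$. Then $d(x,y)>2^{j+1}$. In the first-level call, both points are farther than $2^{j-1}$ from $o$. In the call for a ring $B$, only indices with $2^j\le\rho_B$ are relevant, and both points are farther than $\rho_B$ from $o$. In either case $a(x,y,o)\ge2^{j-1}$. Hence the increase due to the index $j$ is at most

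$$80^p\,W\sum_{x\in Y_j,\ y\in Y_{j+3}}w_xw_y\,a(x,y,o)^p .$$

Each index is used with probability $1/L$. Within one call, an unordered pair appears in this sum for at most two indices, because the point nearer to the center lies in only two shells. A pair is involved in at most two calls. Given $o$, the expected increase is thus at most $4\cdot80^p\,WA_o/L$. Now apply (2). □

The next lemma is the reason that additive approximations suffice. Note that $\operatorname{diam}(S)^pZ_S$ bounds the cost of even the worst arrangement of $S$.

**Lemma 3** $E\big[\sum_{S\in\mathcal F}\operatorname{diam}(S)^p\,Z_S\big]\le6\,(4\Gamma^3)^p\,\mathrm{OPT}$.

**Proof:** We list the children of a non-singleton $S\in\mathcal F$.

Suppose $S$ is first-level, with outermost ring $B$. Then $\operatorname{diam}(S)\le2\Gamma\rho_B$. Its children are the ball of radius $\rho_B$ around $o$, the largest second-level set of $B$, and the remaining points of $B$. Call these remaining points *loose*. The largest second-level radius exceeds $\rho_B/\Gamma$, so every loose point $u$ has $d(u,o_B)>\rho_B/\Gamma$.

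Suppose $S$ is a second-level set of a ring $B$, and let $\sigma$ be the smallest radius defining it. Then $\operatorname{diam}(S)\le2\sigma$. Its children are the set of the preceding radius and the remaining points, which we again call loose. Every loose point $u$ has $d(u,o_B)>\sigma/\Gamma$.

In both cases, $\operatorname{diam}(S)\le2\Gamma^2d(u,o_B)$ for every loose $u$. Moreover, a triple of points in three distinct children contains a loose point and at least one other point of $B$. Each triple is counted for at most one $S$, so

$$\sum_S\operatorname{diam}(S)^pZ_S\le(2\Gamma^2)^p\,W\sum_Bw(B)\sum_{u\in B}w_u\,d(u,o_B)^p .$$

Averaged over the centers $o_B$, the right side becomes $2(2\Gamma^2)^p\,W\sum_Bc(B)$.

For $u,v\in B$ we have $d(u,v)\le2\Gamma\rho_B$, while $d(u,o)$ and $d(v,o)$ exceed $\rho_B$. Hence $d(u,v)\le2\Gamma\,a(u,v,o)$, and $\sum_Bc(B)\le(2\Gamma)^pA_o$. Inequality (2) completes the proof. □

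## 5 The analysis of ARRANGE

We need an error proportional to $Z_S$. This can be far smaller than $w(S)^3$ when one or two children carry most of the weight, which is why $q$ treats two items separately.

**Lemma 4** *ARRANGE returns an arrangement with $E[\Phi_S]\le\min\Phi_S+\delta\operatorname{diam}(S)^pZ_S$. It makes $m\,\delta^{-O(1)}$ probes. Apart from the probes and sorting the items, it takes time $m\,\delta^{-O(1)}+2^{\delta^{-O(1)}}$. Here we assume $\delta\le1/2$.*

**Proof:** There are at most $(2K)^K$ templates and $K^{2t(1/\beta+1)}$ guesses, which gives the resource bounds. The error bound takes four steps.

*Scores lie in $[0,1]$.* Let $e_2,e_3$ be the elementary symmetric polynomials of degrees two and three in $w_3,\dots,w_m$. Then

$$Z_S=w_1w_2M+(w_1+w_2)e_2+e_3 .$$

Since $\sum_{i\ge3}w_i^2\le w_2M$, we have

$$w_1w_2M\le Z_S,\qquad w_2M^2\le w_1M^2\le2w_1e_2+w_1w_2M\le2Z_S,$$

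$$M^3\le6e_3+3w_2M^2\le12Z_S .$$

Thus $w_iw_jw_l\le324\,Z_S\,q_iq_jq_l$ for all distinct $i,j,l$. So all scores, and all their estimates, lie in $[0,1]$.

Let $G$ be the mean score of a triple drawn from $q\times q\times q$. For every arrangement, $\Phi_S=54\,\Delta Z_S\,G$. It is therefore enough to minimize $G$ within $20\beta$ in expectation.

*A good template exists.* Take an optimal arrangement $T^*$, with value $G^*$, and list its leaves from left to right. Call a leaf an *anchor* if the cumulative $q$-mass reaches or passes a new positive multiple of $\beta$ there. There are between $1$ and $1/\beta$ anchors. Any interval of leaves without an anchor has mass at most $\beta$.

The *trace* of a cluster is the set of anchors in it. There are fewer than $2/\beta$ distinct nonempty traces. For each, let $N\subseteq N'$ be the smallest and largest clusters with that trace, and call $N'\setminus N$ a *group*. A group consists of at most two intervals without anchors, so its mass is at most $2\beta$. Each non-anchor lies in exactly one group, determined by the trace of its lowest ancestor containing an anchor.

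Give each anchor and each nonempty group its own label. Obtain a template by restricting $T^*$ to one item of each label, and inserting any unused labels arbitrarily.

Let $i$ belong to a group $N'\setminus N$, and let $j,l$ be two items outside that group. If both are in $N$, the cherry is $\{j,l\}$. If only one is in $N$, it forms the cherry with $i$. If neither is in $N$, both are outside the cluster $N'$, and all items of $N'$ relate to them in the same way. In each case the outcome is the same for every $i$ in the group.

Consequently, three items with distinct labels keep their cherry. Two distinct items of a random triple share a label with probability at most $6\beta$. Our labelling $\chi^0$ therefore has $G\le G^*+6\beta$.

*A good candidate exists.* Fix this template and let $J_1,J_2,\dots$ be the batches. Obtain $\chi^r$ from $\chi^{r-1}$ by relabelling $J_r$ as in step 2, with the guesses for $J_r$ taken from $\chi^{r-1}$. The last labelling in this sequence is a candidate. Also, $\chi^{r-1}$ is independent of the samples and probes for $J_r$.

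Condition on $\chi^{r-1}$ and write $J=J_r$. For $i\in J$, let $\mu_i(k)=E[\hat\mu_i(k)]$. If each $i\in J$ receives the label $k_i$, then the triples with exactly one entry in $J$ contribute $\sum_{i\in J}q_i\mu_i(k_i)$ to $G$. Triples with no entry in $J$ are unaffected. Triples with at least two entries in $J$ contribute $0$ if $J$ is a single item, and at most $3q(J)^2\le6\beta q(J)$ otherwise.

Each $\hat\mu_i(k)$ is an average of $t$ independent variables in $[0,3]$. Hence

$$E\big[\max_k|\hat\mu_i(k)-\mu_i(k)|\big]\le3K/\sqrt t=3\beta .$$

Choosing the minimizer of $\hat\mu_i$ thus increases $\mu_i$ by at most $6\beta$ in expectation. So the batch increases $G$ by at most $12\beta q(J)$ in expectation. After all batches, the expected value is at most $G^*+18\beta$.

*A good candidate is selected.* By Hoeffding's inequality and a union bound, the largest estimation error over all candidates in step 3 has expectation at most $\beta$. The returned candidate therefore has $E[G]\le G^*+20\beta$. □

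By (3) and Lemmas 2, 3 and 4, the hierarchy assembled from the arrangements has expected loss at most

$$\Big(1+\frac{C_p}{L}+6\delta(4\Gamma^3)^p\Big)\mathrm{OPT}.$$

Take $L=\lceil2C_p/\epsilon\rceil$ and $\delta=\epsilon/(12(4\Gamma^3)^p)$, so that $1/\delta=2^{O(1/\epsilon)}$.

The members of $\mathcal F$ have fewer than $2n$ children in total. Order the points so that every member is an interval. A probe then takes $O(\log n)$ time, by binary search on the prefix sums of the weights. We have proved the following.

**Theorem 1** *Fix $p\ge1$. Given $\epsilon\in(0,1]$ and an $n$-point metric with positive point weights, a randomized algorithm finds a hierarchy of expected loss at most $(1+\epsilon)\mathrm{OPT}$. It makes $2^{O(1/\epsilon)}n$ distance queries and runs in time $2^{O(1/\epsilon)}n\log n+2^{2^{O(1/\epsilon)}}n$.*

Since the loss is never below $\mathrm{OPT}$, Markov's inequality shows that it is at most $(1+2\epsilon)\mathrm{OPT}$ with probability at least $1/2$.

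The number of queries is optimal in $n$, even for unit weights and any finite ratio. Let all distances be $1$, except that one uniformly random point is at a huge distance $\Lambda$ from all others. Splitting off this point at the root gives loss $\binom n3$. Any other root split gives loss at least $\Lambda^p$. An algorithm making $k$ queries identifies the point with probability at most $(2k+1)/n$.

Exact minimization is NP-hard for $p=1$. Dasgupta [5] proved that minimizing $\sum s(u,v)|T_{uv}|$ for nonnegative similarities $s$ is NP-hard, and that $\sum|T_{uv}|$ is the same for all binary trees. Scale $s$ into $[0,1]$ and put $d=2-s$ on distinct points. This is a metric, and its loss differs from Dasgupta's cost by a term independent of $T$.

## 6 Approximating every subtree

The input points now have unit weights. In a nearly optimal hierarchy, any subtree that carries a constant share of the loss is itself nearly optimal. We keep the splits at the roots of those subtrees and recompute everything below them.

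This recursion can have depth linear in $n$. To make it fast, each call merges the points that are too close to a chosen center to matter at the current scale. We first need a way to evaluate hierarchies. It uses distances to a random point as sampling weights, as in [11].

**Lemma 5** *Let $T$ be a hierarchy on $m$ points with positive integer weights of total at most $n$, and let $0<\gamma<1$. In expected time $O(\gamma^{-2}m\log^2n)$ one can compute a number $\tilde\ell$, and numbers $\hat\ell(N)$ for all clusters, such that with high probability*

$$|\tilde\ell-\ell(T)|\le\gamma\,\ell(T)\qquad\text{and}\qquad\ell(T_N)\le\hat\ell(N)\le4^p\,\ell(T_N)\ \text{ for all }N .$$

*The numbers $\hat\ell(N)$ vanish on leaves and are monotone under inclusion.*

**Proof:** For $z\in N$, let $D_N(z)=w(N)\sum_{u\in N}w_ud(u,z)^p$. The inequality

$$d(u,v)^p\le2^{p-1}\big(d(u,z)^p+d(v,z)^p\big)$$

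gives $c(N)\le2^{p-1}D_N(z)$. For a random $z\in N$ we have $E[D_N(z)]=2c(N)$.

Choose centers from the leaves upward. Each cluster inherits the center of one of its two children, chosen in proportion to weight, so its center is a random point of it. To update $D_N$, we query only the points of the other child. A point changes center at an ancestor $N$, reached from its child $N^-$, with probability

$$1-w(N^-)/w(N)\le\ln\big(w(N)/w(N^-)\big).$$

Thus it changes center at most $\ln n$ times in expectation.

Repeat this $O(\log n)$ times, and keep for each $N$ the center $z_N$ with the least value $D_N$. With high probability, $D_N\le4c(N)$ for all $N$. Define $\hat\ell(N)$ by applying (1) to $T_N$, with each $c(N')$ replaced by $2^{p-1}D_{N'}$. These numbers have the stated properties.

Next let $U=\sum w(\bar N)D_N$, summed over the non-root clusters, so that $U\le4\ell(T)$. If $U=0$, the loss is zero. Otherwise, draw $N$ with probability $w(\bar N)D_N/U$. Draw $u\in N$ in proportion to $w_ud(u,z_N)^p$, and draw a random point $v\in N$. This takes $O(m)$ time. The variable

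$$U\cdot\frac{d(u,v)^p}{d(u,z_N)^p+d(v,z_N)^p}$$

lies in $[0,2^{p+1}\ell(T)]$. Adding the terms for $(u,v)$ and $(v,u)$ shows that its mean is $\sum w(\bar N)c(N)=\ell(T)$. By Hoeffding's inequality, we can take $\tilde\ell$ to be the average of $O(\gamma^{-2}\log n)$ samples. □

Put $\gamma=256^{-p}\epsilon/10$ and $\eta=\gamma/(100pn^3)$.

**REFINE$(S)$.** If $|S|\le2$, return the only hierarchy on $S$. Otherwise the call uses a *center* $o\in S$ and a linked list of $S$ sorted by distance from $o$. If $S$ contains the center of the parent call, it inherits that center and the remaining part of the list. If not, or if $S=X$, it draws a new uniformly random center and sorts.

1. Let $o'$ be a point of $S$ farthest from $o$, and put
$$R=R(S)=\max_{u\in S}\min\big(d(u,o),d(u,o')\big).$$
Let $I=\{u\in S:d(u,o)\le\eta R\}$. The points of $S\setminus I$ are *active*. Form the weighted instance $S'$ consisting of the active points and of $o$, with weight $|I|$ on $o$.
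2. Run the algorithm of Theorem 1 on $S'$, with accuracy $\gamma/20$, independently $O(\log n)$ times. Evaluate the results by Lemma 5 with accuracy $\gamma/10$. Let $T'$ be the result with the least $\tilde\ell$.
3. *Keep* the clusters $N$ of $T'$ with $\hat\ell(N)\ge32^{-p}\hat\ell(S')$, together with their splits. The maximal clusters that are not kept are the *pieces*. Expand $o$ back into $I$ and call REFINE on each piece.

Step 1 scans the list from its far end, and stops when the distance to $o$ is at most $\eta$ times the running maximum defining $R$. It examines only the active points and one more. Every piece that needs a new center consists of active points. Hence, apart from the initial sort, the expected work of a call is $O_\epsilon(\log^3n)$ per active point.

A call *succeeds* if all its estimates satisfy Lemma 5 and $\ell(T')\le(1+\gamma/2)\mathrm{OPT}(S')$. Each call succeeds with high probability. Let $T$ be $T'$ with the leaf $o$ replaced by an arbitrary hierarchy on $I$. This tree is used only in the analysis.

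**Lemma 6** *We have $R^p\le\mathrm{OPT}(S)\le n^3(2R)^p$. In a successful call:*

*(a) $\ell(T)\le(1+\gamma)\mathrm{OPT}(S)$;*

*(b) every kept cluster $N$ has $\ell(T_N)\ge256^{-p}\ell(T)$;*

*(c) every piece $P$ has $\ell(T_P)\le\ell(T)/4$, and $\sum_P\ell(T_P)\le3\ell(T)/4$.*

**Proof:** The points $o$, $o'$ and a point attaining $R$ are pairwise at distance at least $R>0$. This gives the lower bound. For the upper bound, split $S$ at the root according to the nearer of $o$ and $o'$. Every cherry then has length at most $2R$.

Let $d'$ be the pseudometric obtained by moving all points of $I$ to $o$. No distance changes by more than $2\eta R$. Put $\zeta=2n^3\eta=\gamma/(50p)$. By Minkowski's inequality, passing from $d$ to $d'$ changes $\ell^{1/p}$ by at most $\zeta\,\mathrm{OPT}(S)^{1/p}$, for every hierarchy on any subset of $S$.

For each cluster of $T'$, its loss equals the $d'$-loss of the corresponding subtree of $T$. Also, $\mathrm{OPT}(S')$ is at most the $d'$-loss of any hierarchy on $S$. To see this, restrict that hierarchy to the active points and one random point of $I$, give this point weight $|I|$, and take expectations. Therefore

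$$\ell(T)^{1/p}\le\big((1+\gamma/2)^{1/p}(1+\zeta)+\zeta\big)\,\mathrm{OPT}(S)^{1/p}.$$

Since $(1+\gamma/2)(1+2\zeta)^p\le1+\gamma$, this proves (a).

By Lemma 5, the ratio $(\ell(T'_N)/\ell(T'))^{1/p}$ is at least $1/128$ for kept clusters and at most $1/8$ for pieces. In $T$, these bounds become

$$(1-\zeta)/128-\zeta\ge1/256\qquad\text{and}\qquad(1+\zeta)/8+\zeta\le1/4 .$$

This proves (b) and the first part of (c).

For a piece with $|P|\le|S|/2$, we have $\ell(T_P)\le|P|\,c(P)\le(|S|-|P|)\,c(P)$. The last expression is the cost of the triples with exactly two points in $P$. Thus the triples with at least two points in $P$ cost at least $2\ell(T_P)$. These sets of triples are disjoint for different pieces, so all such pieces together have loss at most $\ell(T)/2$. At most one piece is larger, and its loss is at most $\ell(T)/4$. □

**Lemma 7** *If all calls succeed, the output $H$ satisfies $\ell(H_N)\le(1+\epsilon)\mathrm{OPT}(N)$ for every cluster $N$.*

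**Proof:** Let $e(N)=\ell(H_N)-\mathrm{OPT}(N)$. We show by induction on $|S|$ that

$$e(N)\le5\gamma\,\mathrm{OPT}(S)$$

for every cluster $N$ kept in the call on $S$, including $S$ itself. Sets of at most two points have $e=0$.

By Lemma 6(a), $\ell(T_N)-\mathrm{OPT}(N)\le\gamma\,\mathrm{OPT}(S)$, since otherwise replacing $T_N$ would beat the optimum for $S$. Passing from $T_P$ to $H_P$ adds at most $e(P)$ to the loss, and $e(P)\le5\gamma\,\mathrm{OPT}(P)$ by induction. By Lemma 6(c),

$$\sum_P\mathrm{OPT}(P)\le\tfrac34(1+\gamma)\mathrm{OPT}(S)\le\tfrac45\mathrm{OPT}(S).$$

Hence $e(N)\le(\gamma+4\gamma)\mathrm{OPT}(S)$, which completes the induction.

Finally, Lemma 6(b) gives $\mathrm{OPT}(N)\ge(256^{-p}-\gamma)\mathrm{OPT}(S)$. By the choice of $\gamma$, this yields $e(N)\le\epsilon\,\mathrm{OPT}(N)$. Every cluster of $H$ with at least three points is kept in some call. □

**Lemma 8** *Stop the recursion at the first unsuccessful call, if there is one. Then each point is active in $O_\epsilon(\log^2n)$ calls in expectation.*

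**Proof:** Let $P$ be a piece of a successful call on $S$. Lemma 6 gives $\mathrm{OPT}(P)\le\mathrm{OPT}(S)/2$. Also $\operatorname{diam}(P)^p\le\ell(T)\le2\,\mathrm{OPT}(S)$, because any two points of $P$ form the cherry of a triple whose third point is outside $P$.

Fix a point $u$, and let $S_0\supset S_1\supset\cdots$ be the calls containing it. Combining these inequalities with $\mathrm{OPT}(S)\le n^3(2R(S))^p$, we obtain an integer $D=O_\epsilon(\log n)$ such that

$$\operatorname{diam}(S_{i+D})<\eta\,R(S_i)\tag{4}$$

whenever $S_{i+D}$ exists.

A *run* is a maximal sequence of consecutive calls in this chain with the same center $o$. If $u$ is active in $S_i$, then $d(u,o)>\eta R(S_i)$, so $o\notin S_{i+D}$ by (4). Thus $u$ is active in at most $D$ calls of each run.

Consider a run $S_j,\dots,S_k$. Before its center is drawn, fix a set $Q\subseteq S_j$ of least diameter among those with more than $|S_j|/2$ points. Call the run *lucky* if its center lies in $Q$. Given the past, this has probability greater than $1/2$. We claim that after a lucky run, $|S_{k+D}|\le|S_j|/2$ if that call exists.

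If $\eta R(S_i)<\operatorname{diam}(Q)$ for some $i\in[j,k]$, the claim follows from (4) and the choice of $Q$. Otherwise, by induction, $Q\subseteq I$ in every call of the run, so $Q$ always stays in the piece containing the center. Since $S_{k+1}$ does not contain the center, it is disjoint from $Q$. This proves the claim.

Divide the chain into stages. A stage consists of the runs up to and including the next lucky one, then $D$ further calls, then the rest of the run in progress. In each stage, $u$ is active at most $4D$ times in expectation. Every completed stage halves the size of the current set, so there are at most $\log_2n+1$ stages. □

There are fewer than $n$ nontrivial calls, so we can make all of them succeed with probability at least $0.95$. By Lemma 8, the expected time until termination or the first failure is $O_\epsilon(n\log^5n)$. Abort after twenty times this bound. Markov's inequality and Lemma 7 give our second result.

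**Theorem 2** *Fix $p\ge1$. Given $\epsilon\in(0,1]$ and an $n$-point metric with unit point weights, a randomized algorithm runs in time $2^{2^{O(1/\epsilon)}}n\log^5n$ and, with probability at least $0.9$, returns a hierarchy $H$ such that $\ell(H_N)\le(1+\epsilon)\mathrm{OPT}(N)$ for every cluster $N$ of $H$.*

We leave open whether the dependence on $1/\epsilon$ in the running times can be made singly exponential.
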